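# When Is a Categorical Schrödinger Bridge Local?

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical Schrödinger bridges translate texts and tokenized images using a reference process that treats all tokens independently. We ask whether the bridge is local when the two data distributions are. The answer depends on the geometry of the token grid. For sequences with short memory, such as $n$-gram and hidden Markov models, the bridge is local at every noise level. Solving the problem separately on windows of bounded length reproduces it on all but an $\varepsilon$-fraction of tokens, uniformly in the sequence length. For images this fails. We construct finitely dependent distributions with full support whose bridge has long-range order, so that any accurate translator needs a receptive field proportional to the side of the image. In three dimensions the failure survives independent noise on every token.

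## 1. Introduction

Ksenofontov & Korotin (2025) proved that discrete-time Iterative Markovian Fitting (D-IMF) converges to the Schrödinger Bridge (SB) on $\mathbb S^D$. They turned this into an algorithm, Categorical Schrödinger Bridge Matching (CSBM), and applied it to texts and vector-quantized images. Their reference perturbs each token independently, and their learned transitions are factorized over tokens. The resulting translations look local: backgrounds are kept, and single words are replaced.

The SB, however, solves a global problem. Its potentials are defined implicitly and may depend on all $D$ tokens at once. This raises a question: **if neither the data nor the reference has long-range dependence, can the bridge have it?** Our **contributions** are as follows.

- **Sequences.** The SB between short-memory sequences is local. We need no stationarity, weak interaction or large noise. As a consequence, the entropic optimal joining of two stationary short-memory processes is unique.
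- **Images and videos.** The SB between finitely dependent fields can be nonlocal, already for the uniform reference of CSBM.

**Notations.** Tokens are indexed by a box $V\subset\mathbb Z^k$ with the $\ell_\infty$ distance, $D=|V|$ and $S=|\mathbb S|$. We write $x,y$ for the endpoints $x_0,x_1$, and $z^d=(x^d,y^d)$. A set in a subscript denotes a restriction or a marginal. $H$ is entropy and $I$ is mutual information.

$W(\mu,\nu)$ is the least expected number of positions at which coupled samples of $\mu$ and $\nu$ differ. It is jointly convex. Coupling consecutive blocks $B$ one after another gives
$$W\Big(\mu,\bigotimes_B\nu_B\Big)\le\sum_B\mathbb E_\mu W\big(\mu(u_B\mid\text{earlier blocks}),\nu_B\big).\tag{1}$$

## 2. Background and Related Works

We recall the static problem (§2.1), define locality (§2.2), review earlier results (§2.3) and summarize what we settle (§2.4).

### 2.1 The Static Problem with a Token-wise Reference

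Let $K>0$ be the end-to-end transition matrix of the reference for one token, and let $\lambda=\log(\max K/\min K)$. The static SB $q^*$ minimizes
$$J(q)=\mathbb E_q\,c(x,y)+I_q(x;y),\qquad c(x,y)=\sum_dc_d(x^d,y^d),$$
over couplings of $p_0$ and $p_1$, where $c_d=\log(\max K/K)$.

We call any such sum with $0\le c_d\le\lambda$ an *admissible cost*. Its *bridge*, the minimizer of $J$, is the unique coupling of the form
$$\pi(x,y)=p_0(x)p_1(y)\,e^{\varphi(x)+\psi(y)-c(x,y)}\tag{2}$$
(Léonard, 2013). Since $e^{-\varphi(x)}=\sum_yp_1(y)e^{\psi(y)-c(x,y)}$, changing one token changes $\varphi$ by at most $\lambda$. The same holds for $\psi$.

For the uniform reference $q^{\rm unif}$ with $N+1$ steps and stochasticity $0<\alpha<1-1/S$, the cost is $\lambda$ times the Hamming distance, where
$$\lambda=\log\Big(1+\frac{S\vartheta}{1-\vartheta}\Big),\qquad\vartheta=\Big(1-\frac{\alpha S}{S-1}\Big)^{N+1}.$$

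### 2.2 Local Data and Local Translators

A distribution is **$m$-dependent** if any two sets of tokens at distance greater than $m$ are independent.

For sequences we allow more. A cut at $t\ge 0$ splits $[1,D]$ into $L=[1,t]$, a gap $G=(t,t+m]$ and $R=(t+m,D]$. We say that $p$ has **$(m,\Gamma)$-short memory** if, at every cut,
$$\mathrm{KL}(p_{L\cup R}\Vert p_L\otimes p_R)\le\Gamma,\qquad \mathrm{KL}(p_L\otimes p_R\Vert p_{L\cup R})\le\Gamma,\qquad W(p_{L\cup R},p_L\otimes p_R)\le\Gamma .$$

An $m$-dependent sequence has $\Gamma=0$. A hidden Markov model whose hidden $(m+1)$-step transition probabilities are all at least $\kappa$ has $\Gamma=(m+1)/\kappa$. Indeed, the likelihood ratio lies in $[\kappa,1/\kappa]$, and two copies of the hidden chain can be merged with probability at least $\kappa$ every $m+1$ steps. This covers $n$-gram models with probabilities bounded below.

A **translator of range $\rho$** is a law $q=p_0(x)q(y|x)$ under which each $y^d$ is a function of $(x^e,U^e)_{|e-d|\le\rho}$. Here the $U^e$ are independent random seeds, also independent of $x$. A CSBM sampler whose network has receptive radius $w$ has range $(N+1)w$.

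Partition $V$ into boxes $B$ with sides in $[r,2r)$, and let $q^B$ be the SB between $p_{0,B}$ and $p_{1,B}$. The **patchwise bridge** is
$$\widehat q_r(x,y)=p_0(x)\prod_Bq^B(y_B|x_B).$$
Its range is less than $2r$. We measure errors by the fraction of positions that must be changed:
$$\mathcal E_{\rm joint}(q)=\frac1DW(q,q^*),\qquad \mathcal E_{\rm cond}(q)=\frac1D\,\mathbb E_{p_0}W\big(q(\cdot|x),q^*(\cdot|x)\big).$$
The first treats $z^d$ as one symbol. The second compares outputs for the same input, so $\mathcal E_{\rm joint}\le\mathcal E_{\rm cond}$.

### 2.3 Earlier Results on Locality

The convergence theory of D-IMF on finite spaces (Ksenofontov & Korotin, 2025; Sokolov & Korotin, 2025) does not use the arrangement of the tokens.

Gottwald & Reich (2024) localize an SB sampler using conditional independence of the data. Locality of diffusion scores, and its failure near phase transitions, is studied by Gottwald et al. (2025), Hu et al. (2025) and Xi (2026). A score comes from an explicit posterior, whereas the interactions in (2) are unknown. Engström & Källblad (2026) obtain low-dimensional Schrödinger equations for Markov marginals, but under an added bicausality constraint.

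O'Connor et al. (2021) study *entropic optimal joinings*. These are stationary couplings of two stationary processes that minimize expected cost minus entropy rate. They prove consistency of block estimators and give rates for the optimal cost. We know of no earlier uniqueness theorem for these joinings with general Markov marginals, and of no length-independent approximation of the SB coupling itself.

Our proofs borrow several ideas.

- The coupling with growing blocks in Lemma B.2 adapts Johansson et al. (2012). They assume uniform continuity of conditional probabilities, which is not available for (2).
- Inequality (4) is in the spirit of the stability estimates of Eckstein & Nutz (2022).
- Products of neighboring signs were used by Rebeschini & van Handel (2015) to produce phase transitions in filtering.
- The three-dimensional proof follows the Peierls argument of Ding & Zhuang (2024), with Schrödinger potentials in place of the free energy.
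- Lack of concentration as an obstacle to local coding appears in van den Berg & Steif (1999).

### 2.4 Object of Study

We ask whether, for every $\varepsilon>0$, a range independent of $D$ suffices for error $\varepsilon$. Table 1 gives the answer.

| | Finitely dependent data with full support | Finitely dependent data with i.i.d. token noise |
|---|---|---|
| **Sequences** ($k=1$) | Yes (Theorem 3.1) | Yes (Theorem 3.1) |
| **Images** ($k=2$) | No (Theorem 3.3) | Open (Appendix A) |
| **Videos** ($k=3$) | No (Theorem 3.3) | No (Theorem 3.3) |

*Table 1. Is the SB between local distributions always local?*

## 3. Locality of Categorical Schrödinger Bridges

We state the results (§3.1) and then their consequences for models (§3.2). The proofs are in Appendix B.

### 3.1 Theoretical Foundation

> **Theorem 3.1 (The bridge between sequences is local).** Let $p_0,p_1$ on $\mathbb S^D$ have $(m,\Gamma)$-short memory, let $K>0$ be arbitrary, and put $\Theta=(3\lambda+1)(m+1)+(2\lambda+4)\Gamma$. For all $3\le r\le D$,
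> $$\mathcal E_{\rm joint}(\widehat q_r)\le50\sqrt{\frac{\Theta}{\log r}},\qquad\mathcal E_{\rm cond}(\widehat q_r)\le\frac{50\,\Theta}{\log\log r}.$$

Neither bound involves $D$. At a fixed joint accuracy, windows of length $e^{O(\Theta)}$ suffice. This exponential dependence is necessary (§4.3).

**Corollary 3.2 (Uniqueness of the entropic optimal joining).** *Let $p_0,p_1$ be stationary processes whose finite restrictions all have $(m,\Gamma)$-short memory. Then for every single-letter cost and every positive regularization, the entropic optimal joining is unique.*

> **Theorem 3.3 (The bridge between images need not be local).** There are absolute constants $\lambda_0,\delta_0>0$ with the following property. Let $k\in\{2,3\}$, $S\ge3$, $n\ge100$, $V=[1,2n]^k$ and $0<\delta\le\delta_0$. Let $p_0,p_1$ be the distributions of §4.2, which are $5$-dependent and satisfy $p_0,p_1\ge(\delta/S)^D$. For the uniform reference with $\lambda\ge\lambda_0$, every translator $q$ of range at most $n/100$ has
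> $$\mathcal E_{\rm cond}(q)\ge\mathcal E_{\rm joint}(q)\ge1/64 .$$

These marginals meet the full-support assumption of Ksenofontov & Korotin (2025, Theorem 3.1). Moreover, $p_1$ can be sampled exactly with bounded range. The obstacle therefore comes entirely from the optimality of the coupling.

### 3.2 Practical Consequences

**Number of factorized steps.** For sequences, $\widehat q_r$ is generated exactly by fewer than $2r$ factorized Markov steps. On a patch with tokens $1,\dots,\ell$, write $q^B(y|x)\propto h_\ell(y)\prod_dK(x^d,y^d)$. Let $u^{d\to s}$ denote $u$ with token $d$ replaced by $s$, and define
$$h_{d-1}(u)=\sum_sK(u^d,s)\,h_d(u^{d\to s}).$$
Step $d$ moves $u$ to $u^{d\to s}$ with probability $K(u^d,s)h_d(u^{d\to s})/h_{d-1}(u)$. These probabilities telescope to $q^B(y|x)$, and all patches can run in parallel.

For sequences, then, neither the number of steps nor the receptive radius has to grow with $D$. For the images of Theorem 3.3, their product must be of order $\sqrt D$, however the model is trained.

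**Per-token KL does not detect the failure.** The patchwise bridge has a small per-token KL error in every dimension.

**Proposition 3.4.** *If $p_0,p_1$ are $m$-dependent on a box of $\mathbb Z^k$, then*
$$\frac1D\mathrm{KL}(q^*\Vert\widehat q_r)\le\frac{2km(\lambda+\log S)}r .$$

In the examples of Theorem 3.3, this bound tends to zero as $r$ grows with $n\ge 200r$, while a fixed fraction of tokens remains wrong. In particular, Theorem 3.1 cannot be deduced from convergence of the cost per token.

## 4. Explicit Illustrations

### 4.1 A Bridge That Is an Ising Model

Name three letters $+,-,0$. Multiplication by $-1$ exchanges $+$ and $-$ and fixes all other letters. Divide $V=[1,2n]^k$ into cells of side $2$, indexed by $v\in\Lambda=[1,n]^k$. Given independent fair signs $(a_v)$ and $(b_v)$, fill cell $v$ as follows.

| | Site token 1 | Site token 2 | Edge token $i=1,\dots,k$ |
|---|---|---|---|
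| Source $x$ | $a_v$ | $a_v$ | $a_va_{v+e_i}$ |
| Target $y$ | $b_v$ | $-b_v$ | $b_vb_{v+e_i}$ |

All remaining tokens, including those of edges that leave $\Lambda$, equal $+$.

Put $\sigma_v=a_vb_v$. Exactly one site token in each cell differs between $x$ and $y$. The token of the edge $uv$ differs exactly when $\sigma_u\ne\sigma_v$. The cost thus depends only on $\sigma$, and (2) holds with constant potentials. Under $q^*$,
$$\mathbb P(\sigma)\propto\exp\big(-\lambda\,\#\{\text{edges }uv:\sigma_u\ne\sigma_v\}\big).$$
This is the Ising model with free boundary conditions. The field $\sigma$ can be read locally from the pair $(x,y)$, yet it is independent of $x$ and independent of $y$.

Let $k=2$ and $\lambda>\log3$. The random-cluster representation of $\sigma$ dominates bond percolation with parameter $\tanh(\lambda/2)>1/2$. In large boxes this percolation has a cluster of positive density (Grimmett, 1999; 2006). The average spin therefore has a second moment bounded away from zero. Step 5 of §B.5 then gives an error of at least $c(\lambda)>0$ for all ranges up to $c(\lambda)n$, once $n$ is large. For comparison, the two CelebA references of Ksenofontov & Korotin (2025) have $\lambda\approx6.4$ and $\lambda\approx7.3$.

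### 4.2 Examples with Full Support

Let $\xi\in\mathbb S^V$ be a random *defect field*, independent of $a$. Define $x^d$ as the letter $\xi^d$ multiplied by the sign that §4.1 places at position $d$. Define $y$ in the same way, using a field $\eta$ with the same law.

- **Images ($k=2$).** Mark each cell independently with probability $\delta$. In marked cells the $\xi^d$ are i.i.d. uniform letters. In unmarked cells at distance $1$ from a marked cell, $\xi^d=0$. All other cells are *clean* and have $\xi^d=+$. We regard the marks as part of $\xi$.
- **Videos ($k=3$).** The $\xi^d$ are i.i.d. Each is $+$ with probability $1-\delta$ and a uniform letter otherwise. This is the data of §4.1 with independent token noise.

In both cases the distributions are $5$-dependent and bounded below by $(\delta/S)^D$.

### 4.3 Sequences Can Need Exponentially Long Windows

Use §4.1 on a path with $n=\lfloor e^{\lambda j}/4\rfloor$ vertices, and repeat each of the three tokens of a cell $j$ times. The data are $m$-dependent with $m=6j$.

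Now $\sigma$ is a symmetric Markov chain that flips with probability at most $e^{-\lambda j}$. Hence $\mathbb E\sigma_u\sigma_v\ge1/2$ for all $u,v$. Apply Step 5 of §B.5, averaging over all copies of the first site token. For large $n$, a joint error below an absolute constant requires a range of order at least $e^{\lambda m/6}$. For $\lambda\ge1$ this is $e^{\Omega(\Theta)}$.

## A. Limitations

The rates in Theorem 3.1 are too slow to recommend a practical window length. We do not know whether a polynomial rate in $r$ holds. The factorized chain in §3.2 shows what such chains can represent, and we do not claim that CSBM training finds it.

Theorem 3.3 is a worst-case result. It makes no claim about natural images or about networks with global attention.

Images with i.i.d. token noise remain open. In our construction such noise acts as a random magnetic field. Random fields destroy Ising order in the plane (Aizenman & Wehr, 1990), so we do not expect this example to extend.

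## B. Proofs

### B.1 Cutting a Bridge

Let $\pi$ be the bridge of an admissible cost. By (2), $J(\pi)=\mathbb E_{p_0}\varphi+\mathbb E_{p_1}\psi$. For any law $\gamma$ with marginals $\gamma_i\ll p_i$, the Lipschitz property of the potentials gives
$$\mathrm{KL}(\gamma\Vert\pi)=J(\gamma)+\sum_{i=0,1}\mathrm{KL}(\gamma_i\Vert p_i)-\mathbb E_{\gamma_0}\varphi-\mathbb E_{\gamma_1}\psi\tag{3}$$
$$\le J(\gamma)-J(\pi)+\sum_{i=0,1}\big[\mathrm{KL}(\gamma_i\Vert p_i)+\lambda W(\gamma_i,p_i)\big].\tag{4}$$

**Lemma B.1.** *Assume $(m,\Gamma)$-short memory and fix a cut $t$. Let $\nu_t$ be the bridge between $p_{0,R}$ and $p_{1,R}$ for the cost $\sum_{d\in R}c_d$. Define the random variables*
$$\Delta_t=\mathrm{KL}\big(\nu_t\,\Vert\,\pi(z_R|z_L)\big),\qquad\widetilde\Delta_t=\mathrm{KL}\big(\nu_t(y_R|x_R)\,\Vert\,\pi(y_R|x,y_L)\big).$$
*Then for $T>\Theta$,*
$$\pi(\Delta_t>T)\le\frac\Theta T,\qquad\pi(\widetilde\Delta_t>T)\le\frac{3\Theta}{\log(T/\Theta)}.$$

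*Proof.* Make the two sides independent and fill in the gap:
$$\gamma(x,y)=\pi_L(z_L)\,\nu_t(z_R)\,p_0(x_G|x_{L\cup R})\,p_1(y_G|y_{L\cup R}).$$
This is well defined because $p_{i,L}\otimes p_{i,R}\ll p_{i,L\cup R}$. Short memory gives $\mathrm{KL}(\gamma_i\Vert p_i)\le\Gamma$ and $W(\gamma_i,p_i)\le\Gamma+m$. Filling the gap adds no mutual information between $x$ and $y$, so
$$J(\gamma)\le J(\pi_L)+J(\nu_t)+\lambda m .$$
Under $\pi$, we have $I(x;y)\ge I(x_{L\cup R};y_{L\cup R})$, and the right side equals
$$I(x_L;y_L)+I(x_R;y_R)+I(z_L;z_R)-I(x_L;x_R)-I(y_L;y_R).$$
Since $c_d\ge0$ and $J(\pi_R)\ge J(\nu_t)$, it follows that
$$J(\pi)\ge J(\pi_L)+J(\nu_t)+I_\pi(z_L;z_R)-2\Gamma .$$
Substituting in (4) gives
$$\mathrm{KL}(\gamma\Vert\pi)+I_\pi(z_L;z_R)\le3\lambda m+(2\lambda+4)\Gamma\le\Theta.\tag{5}$$

By data processing and the chain rule, $\mathbb E_\gamma\Delta_t\le\Theta$ and $\mathbb E_\gamma\widetilde\Delta_t\le\Theta$. As $\gamma_L=\pi_L$, Markov's inequality proves the first claim.

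For the second claim, we compare the laws of $(x,y_L)$:
$$\mathrm{KL}\big(\pi(x,y_L)\Vert\gamma(x,y_L)\big)=I_\pi(z_L;x_R)+I_\pi(x_G;y_L\mid x_{L\cup R})\le\Theta+2\lambda m\le2\Theta .$$
The first term is bounded by (5). The second is at most $2\lambda m$, because by (2) changing $x_G$ changes $\pi(y|x)$ by a factor of at most $e^{2\lambda m}$. Now apply the entropy inequality
$$P(E)\le\frac{\mathrm{KL}(P\Vert Q)+\log2}{\log(1/Q(E))}$$
to $E=\{\widetilde\Delta_t>T\}$, which has $\gamma(E)\le\Theta/T$. ∎

### B.2 A Coupling Lemma

**Lemma B.2.** *Let $P,P'$ be laws of sequences $u$ of length $\ell$. For $0\le t<\ell$, let $\nu_t$ be a law on the positions $(t+m,\ell]$. Put $\Delta_t=\mathrm{KL}(\nu_t\Vert P(u_{(t+m,\ell]}|u_{\le t}))$, and define $\Delta'_t$ from $P'$ with the same $\nu_t$. If $1\le T\le\frac1{12}\log\ell$, then*
$$W(P,P')\le\sum_{t<\ell}\big[P(\Delta_t>T)+P'(\Delta'_t>T)\big]+\frac{12\,T\ell}{\log\ell}+(m+1)\ell^{5/6}.$$

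*Proof.* Put $\beta=12T/\log\ell\le1$. We reveal both sequences, always drawing each from its own conditional law given its revealed symbols. This produces a coupling of $P$ and $P'$.

Suppose that exactly the positions up to $t$ are revealed. If $\max(\Delta_t,\Delta'_t)>T$, reveal position $t+1$ in both sequences. The expected number of these steps is at most the sum in the statement.

Otherwise, start an *attempt*. Divide $(t+m,\ell]$ into consecutive blocks whose cumulative lengths are $s_0=0$ and $s_{j+1}=s_j+1+\lfloor\beta s_j\rfloor$, truncating the last block. Reveal these blocks in order, using a maximal coupling for each. Stop after the first block that contains a disagreement, or at position $\ell$. Then reveal the skipped gap and continue from the position reached.

An attempt whose agreeing blocks have total length $s$ creates at most $m+1+\beta s$ disagreements. All attempts together therefore create at most
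$$\beta\ell+(m+1)\cdot\#\{\text{attempts}\}.$$
It remains to show that, given the history, each attempt agrees on all of its blocks with probability at least $\ell^{-5/6}$. Such an attempt is the last one, so the expected number of attempts is then at most $\ell^{5/6}$.

Let $b$ be the number of blocks. Let $P_j,P'_j,Q_j$ be the conditional probabilities of block $j$ given the earlier blocks, under $P(\cdot|u_{\le t})$, $P'(\cdot|u'_{\le t})$ and $\nu_t$. The probability of full agreement is
$$\sum_u\prod_j\min(P_j,P'_j)\ge\mathbb E_{\nu_t}\prod_j\min\Big(1,\frac{P_j}{Q_j}\Big)\min\Big(1,\frac{P'_j}{Q_j}\Big).$$
Put $e_j=\mathbb E_{\nu_t}\log(Q_j/P_j)$, so that $\sum_je_j=\Delta_t\le T$. By Pinsker's inequality,
$$\mathbb E_{\nu_t}\Big(\log\frac{Q_j}{P_j}\Big)_+\le e_j+\mathbb E_{\nu_t}\Big(\frac{P_j}{Q_j}-1\Big)_+\le e_j+\sqrt{e_j/2}.$$
The sum over $j$ is at most $T+\sqrt{bT/2}$, and the same holds for $P'$. By Jensen's inequality, full agreement has probability at least $\exp(-2T-\sqrt{2bT})$.

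Finally, $s_j\ge(1+\beta)^{j-1}\ge2^{\beta(j-1)}$ for $j\ge1$, so $b\le2+\log\ell/(\beta\log2)$. Hence $2bT\le4T+\frac14\log^2\ell$, and
$$2T+\sqrt{2bT}\le4T+\tfrac12\log\ell\le\tfrac56\log\ell.\qquad∎$$

### B.3 Proof of Theorem 3.1

Fix a patch $B=(a,a+\ell]$. Let $\pi'$ be the bridge between $p_0$ and $p_1$ for the cost $\sum_{d>a}c_d$, and let $\pi''$ be the bridge for $\sum_{d\in B}c_d$. By (2), $\pi''_B=q^B$ and $\pi''(y_B|x)=q^B(y_B|x_B)$.

The costs of $q^*$ and $\pi'$ agree to the right of $a$. These two bridges therefore have the same $\nu_t$ at every cut $t\ge a$. The same is true of $\pi'$ and $\pi''$ when the sequence is read from right to left, starting at the right end of $B$. Short memory is invariant under this reversal.

**Joint error.** We may assume $\log r\ge2500\,\Theta$, since otherwise the bound exceeds $1$. Put $\epsilon=15\sqrt{\Theta/\log r}$.

Draw the pasts $z_{\le a}\sim q^*$ and $z'_{\le a}\sim\pi'$ independently. Apply Lemma B.2 to the two conditional laws on $B$, with $T=\sqrt{\Theta\log\ell}$ and with each $\nu_t$ restricted to $B$. Restriction can only decrease $\Delta_t$. Averaging over the pasts, and using Lemma B.1 and convexity, we get
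$$\mathbb EW\big(q^*(z_B|z_{\le a}),\pi'_B\big)\le\ell\Big(\frac{2\Theta}T+\frac{12T}{\log\ell}+\Theta\ell^{-1/6}\Big)\le\epsilon\ell.\tag{6}$$
The reversed argument gives $W(\pi'_B,q^B)\le\epsilon\ell$. By (1), $W(q^*,\bigotimes_Bq^B)\le2\epsilon D$.

The argument for (6) also applies to two copies of $\pi''$, and gives $\mathbb EW(\pi''(z_B|z_{\le a}),q^B)\le\epsilon\ell$. Under $\widehat q_r$, the law of $z_B$ given $z_{\le a}$ is $\pi''(z_B|x_{\le a})$. This is an average of the laws $\pi''(z_B|z_{\le a})$. By convexity and (1), $W(\widehat q_r,\bigotimes_Bq^B)\le\epsilon D$. Thus $\mathcal E_{\rm joint}(\widehat q_r)\le3\epsilon$.

**Conditional error.** We may assume $\log\log r\ge50\,\Theta$. Take $T=\sqrt{\log\ell}$, so that $\log(T/\Theta)\ge\frac14\log\log\ell$.

Draw $x\sim p_0$. Given $x$, draw $y_{\le a}$ from $q^*$ and $y'_{\le a}$ from $\pi'$ independently. Apply Lemma B.2 to the two conditional laws of $y_B$, using the laws $\nu_t(\cdot|x_R)$ restricted to $B$. The second bound of Lemma B.1 gives
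$$\mathbb EW\big(q^*(y_B|x,y_{\le a}),\pi'(y_B|x)\big)\le\ell\Big(\frac{24\Theta}{\log\log\ell}+\frac{12}{\sqrt{\log\ell}}+\Theta\ell^{-1/6}\Big)\le\frac{25\,\Theta\ell}{\log\log r}.$$
The reversed argument bounds $\mathbb EW(\pi'(y_B|x),q^B(y_B|x_B))$ by the same quantity. The triangle inequality and (1), applied for each $x$, finish the proof. ∎

### B.4 Proof of Corollary 3.2

Rescale and shift the cost so that the regularization is $1$ and the cost is admissible. Let $\pi^D$ be the bridge on $[1,D]$ and put $J_D=J(\pi^D)$. An optimal joining $\mu$ exists by compactness and upper semicontinuity of the entropy rate $h$. It minimizes $j(\mu)=\lim_DJ(\mu_{[1,D]})/D\ge0$.

We first show that $\mathrm{KL}(\mu_{[1,D]}\Vert\pi^D)$ is bounded. Construct $\gamma$ as in Lemma B.1, but with bridges on both sides of the gap. Since the left side of (4) is nonnegative,
$$J_{D+m+D'}\le J_D+J_{D'}+\Theta .$$
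Take a limit point $\mu'$ of the shift averages of $\pi^{i(D+m)-m}$ as $i\to\infty$. It is a joining. By concavity and subadditivity of entropy, $h(\mu')$ is at least the limiting entropy per token along the subsequence. Hence
$$j(\mu)\le j(\mu')\le\frac{J_D+\Theta}{D+m}.$$
Adjacent intervals of either marginal share at most $\Gamma'=\Gamma+m\log S$ of mutual information. So $H(p_{i,[1,D]})\le Dh(p_i)+\Gamma'$. Also $H(\mu_{[1,D]})\ge Dh(\mu)$. By (3),
$$\mathrm{KL}(\mu_{[1,D]}\Vert\pi^D)=J(\mu_{[1,D]})-J_D\le Dj(\mu)+2\Gamma'-J_D\le\Theta+2\Gamma'.\tag{7}$$

Next, $p_0$ is mixing. To see this, slide two windows of width $w$, separated by $s$ positions, across a fixed cut. Under the optimal coupling in the bound $W\le\Gamma$, some placement has a disagreement with probability at most $2w\Gamma/(s-m)$. By stationarity, the windows are within this total variation distance of being independent.

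Let $F_D$ be the empirical frequency of a fixed pattern of $w$ consecutive pairs. Let $D\to\infty$ along factorials, and use patches of length exactly $r$. The output of a blockwise memoryless channel with mixing input is jointly ergodic with that input under the shift by $r$. So under $\widehat q_r$, $F_D$ converges to a constant $f_r$. Theorem 3.1 gives
$$\limsup_D\mathbb E_{\pi^D}|F_D-f_r|\le50w\sqrt{\Theta/\log r}.$$
Thus $f_r$ converges to some $f$, and $F_D\to f$ in $\pi^D$-probability. By (7) and the entropy inequality, $F_D\to f$ in $\mu$-probability too. Every optimal $\mu$ therefore gives the pattern the same probability $f$. ∎

### B.5 Proof of Theorem 3.3

For $A\subset\Lambda$, let $\partial A$ be its edge boundary in $\mathbb Z^k$, and let $\partial_\Lambda A$ be the part inside $\Lambda$. Let $\mathfrak A_u$ be the family of finite connected sets that contain $u$ and have connected complement in $\mathbb Z^k$. We use two published facts.

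**(F1)** At most $C^j$ sets $A\in\mathfrak A_u$ have $|\partial A|=j$, where $C$ is an absolute constant (Ding & Zhuang, 2024, (15)).

**(F2)** Let $k=3$. Let $X_A$, for finite $A\subset\mathbb Z^3$, be functions of independent variables attached to the vertices, with $X_\varnothing=0$. Suppose that, conditionally on the variables outside $A\cup A'$,
$$\mathbb P(|X_A-X_{A'}|\ge t)\le2\exp\Big(-\frac{t^2}{8\epsilon^2|A\triangle A'|}\Big)\quad\text{for all }t>0.$$
Then, for an absolute $c>0$ and all $\epsilon\le c$,
$$\mathbb P\Big(\sup_{A\in\mathfrak A_u}|X_A|/|\partial A|\ge1\Big)\le e^{-c/\epsilon^2}.$$
This is due to Chalker (1983) and Fisher et al. (1984). See Ding & Zhuang (2024), (17) and the paragraph following it.

**Step 1: removing the signs.** Lift $q^*$ to the law
$$p(a,\xi)\,p(b,\eta)\,e^{\varphi(x)+\psi(y)-c(x,y)}.$$
By (2), this is the unique bridge between the laws of $(a,\xi)$ and $(b,\eta)$.

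The cost depends only on $\sigma=ab$, $\xi$ and $\eta$. For any sign field $g$, the map $(a,b)\mapsto(ga,gb)$ preserves the cost and both marginals, and hence the bridge. It therefore changes each potential by a constant. This constant has mean zero, so it vanishes. The potentials thus do not depend on $a$ or $b$, and
$$\mathbb P(\sigma,\xi,\eta)=2^{-|\Lambda|}p(\xi)p(\eta)\,e^{\Phi(\xi)+\Psi(\eta)-c(\sigma,\xi,\eta)}.\tag{8}$$
Changing one token changes $\Phi$ or $\Psi$ by at most $\lambda$.

**Step 2: a symmetric spin field $\sigma'$.**

*Case $k=2$.* Call an edge *good* if its cell is clean in both $\xi$ and $\eta$. Let $U$ consist of the vertices $v,v+e_1,v+e_2$ for all cells $v$ marked in either field. The cost splits over three kinds of cells:

- A cell marked in either field contributes a function of $\sigma_U$.
- A cell clean in both fields contributes a constant plus $\lambda$ per disagreeing edge. It uses no vertex of $U$, because it is at distance at least $2$ from every marked cell.
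- Any other cell contributes a constant, because one side is all $0$ and the other is either all $0$ or all signs.

Obtain $\sigma'$ from $\sigma$ by replacing $\sigma_U$ with fresh fair signs. Given $(\xi,\eta)$, the field $\sigma'$ is the Ising model on the good edges, with no external field.

*Case $k=3$.* Put $\sigma'=\sigma$, and call an edge *good* if $\xi=\eta=+$ at its token. Let $\tau_A$ flip $\sigma_v$ and exchange the two site tokens of both $\xi$ and $\eta$, for every $v\in A$. The site cost
$$\lambda\mathbf 1\{\xi_v^1\ne\sigma_v\eta_v^1\}+\lambda\mathbf 1\{\xi_v^2\ne-\sigma_v\eta_v^2\}$$
is invariant under $\tau_A$. So $\tau_A$ changes the cost only on $\partial_\Lambda A$. Realize $\tau_\Lambda$ by sending $b$ to $-b$. It preserves the cost and both lifted marginals, and hence the bridge.

In both cases $\sigma'$ and $-\sigma'$ have the same law.

**Step 3: contours.** We claim that if $\sigma'_u\ne\sigma'_v$, then some $A\in\mathfrak A_u\cup\mathfrak A_v$ with $A\subset\Lambda$ satisfies
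$$\text{all edges of }\partial_\Lambda A\text{ disagree},\qquad|\partial A|\le6|\partial_\Lambda A|.\tag{9}$$
Remove the constant-sign cluster of $u$ from $\Lambda$, and let $A'$ be the component of $v$ in what remains. Both $A'$ and $\Lambda\setminus A'$ are connected, and all edges between them disagree.

If one of these two sets avoids the outer layer of $\Lambda$, take it as $A$. Then $\partial A=\partial_\Lambda A$. Otherwise take the smaller one. In either case the complement of $A$ in $\mathbb Z^k$ is connected.

In the second case, each axis-parallel line of $\Lambda$ that meets $A$ either lies in $A$ or contains an edge of $\partial_\Lambda A$. Therefore
$$|\partial A|\le3|\partial_\Lambda A|+2k|A|/n .$$
Join each point of $A$ to each point of $\Lambda\setminus A$ by changing the coordinates in order. There are at least $|A|n^k/2$ such paths, and a directed edge lies on at most $n^{k+1}/4$ of them. Hence $|\partial_\Lambda A|\ge2|A|/n$, which gives (9).

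**Step 4: long-range order.** Put $\theta=1/48$. Let $\mathcal G$ be the event that every $A\in\mathfrak A_u\cup\mathfrak A_v$ with $A\subset\Lambda$ satisfies:

1. At most $\theta|\partial A|$ edges of $\partial_\Lambda A$ are not good.
2. If $k=3$, both $|\Phi(\tau_A\xi)-\Phi(\xi)|$ and $|\Psi(\tau_A\eta)-\Psi(\eta)|$ are at most $\lambda\theta|\partial A|$.

We show that $\mathbb P(\mathcal G^c)\to0$ as $\delta\to0$, uniformly in $n,S,\lambda,u,v$. The joint law of $(\xi,\eta)$ is unknown, so we use only its two marginals.

Any $j$ given edges are all spoiled by $\xi$ with probability at most $(9\delta)^{j/18}$. For $k=3$ this is immediate. For $k=2$, at least $j/18$ of their cells are congruent modulo $3$. These cells fail to be clean independently, each with probability at most $9\delta$. By (F1), condition 1 fails with probability at most
$$4\sum_{j\ge1}(2C)^j(9\delta)^{\theta j/36},$$
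which tends to zero.

For condition 2, put $X_A=(\Phi(\tau_{A\cap\Lambda}\xi)-\Phi(\xi))/\lambda$. Condition on all tokens of $\xi$ except the site tokens of $A\triangle A'$. By exchangeability, $X_A-X_{A'}$ then has mean zero. It is a sum of at most $2|A\triangle A'|$ martingale differences $Y$, each with $|Y|\le2$ and conditional variance at most $4\delta$. Conditionally,
$$\mathbb Ee^{sY}\le\min\big(e^{2|s|},\,1+2\delta s^2e^{2|s|}\big)\le e^{\epsilon^2s^2},\qquad\epsilon^2=\max\Big(\frac8{\log(1/\delta)},\,2\sqrt\delta\Big),$$
as one sees by splitting at $|s|=\frac14\log(1/\delta)$. Chernoff's bound gives the hypothesis of (F2), with $\epsilon\to0$ as $\delta\to0$. Applying (F2) to $X_A/\theta$, and to its analogue for $\Psi$, shows that condition 2 fails with vanishing probability.

Now fix $A$, and consider configurations in $\mathcal G$ that satisfy (9). For $k=2$, flip $\sigma'$ on $A$. For $k=3$, apply $\tau_A$, which preserves $p(\xi)p(\eta)$. Either map is injective. It lowers the edge cost by at least $\lambda(|\partial_\Lambda A|-2\theta|\partial A|)$, and it lowers $\Phi+\Psi$ by at most $2\lambda\theta|\partial A|$. By (8) and Step 2, it multiplies the probability by at least $e^{\lambda|\partial A|/12}$. Therefore
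$$\mathbb P(\sigma'_u\ne\sigma'_v)\le\mathbb P(\mathcal G^c)+2\sum_{j\ge1}C^je^{-\lambda j/12}\le\frac14$$
for suitable absolute constants $\lambda_0$ and $\delta_0\le1/200$. Thus $\mathbb E\sigma'_u\sigma'_v\ge1/2$ for all $u,v$.

**Step 5: local translators concentrate.** Read the letters $\pm$ as $\pm1$ and all other letters as $0$. Using the first site tokens, define
$$M(x,y)=n^{-k}\sum_vx_v^1y_v^1,\qquad\bar\sigma=n^{-k}\sum_v\sigma'_v .$$
Let $q$ have range $\rho\le n/100$, and put $M_0=\mathbb E_qM$. Under $q$, two terms of $M$ are independent when their vertices are more than $\rho+2$ apart. Hence
$$\mathbb E_q|M-M_0|\le\big((2\rho+5)/n\big)^{k/2}\le0.07 .$$
Under $q^*$, $x_v^1y_v^1=\sigma'_v$ with probability at least $1-18\delta$. Since $\bar\sigma$ is symmetric and $|\bar\sigma|\le1$,
$$\mathbb E_{q^*}|M-M_0|\ge\mathbb E|\bar\sigma|-36\delta\ge\mathbb E\bar\sigma^2-36\delta\ge0.32 .$$
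Changing one position changes $M$ by at most $2n^{-k}$. We conclude that $W(q,q^*)\ge n^k/8\ge D/64$. ∎

### B.6 Proof of Proposition 3.4

Write $q^*$ and each $q^B$ in the form (2). Taking the expected log-ratio under $q^*$ gives
$$\mathrm{KL}(q^*\Vert\widehat q_r)=\Big[J(q^*)-\sum_BJ(q^B)\Big]+\Big[\sum_BH(p_{1,B})-H(p_1)\Big].$$
Let $B^\circ$ be the set of tokens of $B$ at distance greater than $m$ from every other patch. At most $g=2kmD/r$ tokens lie outside $\bigcup_BB^\circ$.

The sets $B^\circ$ are mutually independent under each marginal. The second bracket is therefore at most $g\log S$.

For the first bracket, draw the $z_{B^\circ}$ independently from the laws $q^B$. Complete $x$ and $y$ independently from the conditional laws of $p_0$ and $p_1$. This gives a coupling of $p_0$ and $p_1$ with $J\le\sum_BJ(q^B)+\lambda g$. So the first bracket is at most $\lambda g$. ∎
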